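\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Well-posedness and stability in law for monotone stochastic fractional differential variational inequalities with L\'evy jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study stochastic fractional differential variational inequalities with L\'evy jumps in which the variational inequality is monotone but not strongly monotone. Its solution is then a multivalued, discontinuous function of the state, and we let it enter the drift, the fractional term, the diffusion matrix and the jumps. For nondegenerate Brownian noise, we prove existence and uniqueness in law in every dimension and for every fractional order $\alpha\in(\frac12,1)$. The law is H\"older stable under perturbation of the mappings and the constraint set, and the Euler scheme converges at a polynomial rate. Uniqueness in law can fail for every $\alpha<\frac12$, and pathwise uniqueness can fail for every $\alpha$. We apply the results to spatial price equilibria with constant transportation costs and to monotone games.
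\end{abstract}

\section{Introduction}

Differential variational inequalities were studied systematically by Pang and Stewart \cite{PS}, and their stability under Mosco convergence by Gwinner \cite{Gw}. Zhang, Chen, Huang and Li \cite{ZCHL} introduced a version driven by Brownian motion. Zeng, Zhang and Huang \cite{ZZH} considered a stochastic fractional differential variational inequality (SFDVI) that also has a memory term $(dt)^\alpha$, $\alpha\in(\frac12,1)$, and L\'evy jumps. They proved stability under perturbation of the mappings and the constraint set, and left numerical approximation open.

These stochastic results assume strong monotonicity, as do the recent extensions \cite{SZH,CGGW}. That assumption makes the equilibrium a Lipschitz function of the state. It excludes linear programs, matrix games and spatial price equilibria with constant transportation costs, where the equilibrium switches abruptly. We ask whether the system is still well posed and stable without it. We consider
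\begin{equation}\label{sys}
\left\{
\begin{aligned}
&X_t=x_0+\int_0^t b(s,X_s,w_s)\,ds+\alpha\int_0^t(t-s)^{\alpha-1}\sigma_1(s,X_s,w_s)\,ds\\
&\qquad\quad+\int_0^t\sigma(s,X_s,w_s)\,dB_s+\int_0^t\!\!\int G(s,X_{s-},w_s,\zeta)\,\tilde N(ds,d\zeta),\\
&w_t=\Gamma u_t,\quad u_t\in K,\quad \langle F_0(u_t)-\Gamma^{\top}g(t,X_t),v-u_t\rangle\ge0\quad\forall v\in K,\ \text{a.e. }t,\ \text{a.s.}
\end{aligned}\right.
\end{equation}
Here $F_0$ is continuous and monotone, possibly zero, and $\Gamma$ is a matrix. The choice $\Gamma=I$ lets the coefficients depend on $u$ itself. In a market model, $u$ lists the shipments and $w$ the total supplies and demands.

There are two difficulties. First, the diffusion matrix is discontinuous in the state, possibly on a dense set. By Nadirashvili's example \cite{Na}, ellipticity alone does not give uniqueness in law. Positive results cover continuous matrices \cite{SV}, matrices constant on polyhedra \cite{BP}, certain countable sets of discontinuities \cite{CEF}, and various partially regular or almost VMO matrices \cite{Kr04,Kim,Kr24}.

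Second, the memory term is also discontinuous in the state, and $X$ is not Markov. One cannot expect to remove this term by a change of measure. Indeed, $\E|\sgn B_{t+h}-\sgn B_t|^2$ is of order $h^{1/2}$, so the fractional integral of $\sgn B$ has infinite mean Cameron--Martin energy when $\alpha\le\frac34$. The closest uniqueness theorems for Volterra equations known to us require continuous coefficients \cite{Ha} or additive noise \cite{CMP}.

Under Assumption \ref{ass}, which requires nondegenerate noise and a compact $K$, we obtain the following results.
\begin{description}
\item[(i)] System \eqref{sys} has a solution, and the law of $(X,w)$ is unique, in every dimension and for every $\alpha\in(\frac12,1)$ (Theorem \ref{wp}).
\item[(ii)] Every process that satisfies \eqref{sys} up to a mean error $\delta$ is within $C\delta^\theta$ of this law in Wasserstein distance (Theorem \ref{main}). This gives multi-parameter stability with a rate (Theorem \ref{stab}) and a convergent numerical method (Corollary \ref{euler}).
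\item[(iii)] The threshold $\frac12$ cannot be lowered, and uniqueness in law cannot be strengthened to pathwise uniqueness (Theorem \ref{sharp}).
\end{description}

The proof shows that, on average along any solution, the value function of a regularized system is affine in the martingale part of $X$ to almost second order. For the Markov limits seen at small scales, we prove this by induction over the possible sets of equilibria. For the memory, we apply Girsanov's theorem to the \emph{difference} of two histories, one time scale at a time.

Several ideas are borrowed. The treatment of the vertex of a cone follows Bass and Pardoux \cite{BP}. The compactness and blow-up arguments follow the methods of Caffarelli \cite{CC}, Simon \cite{Si} and Serra \cite{Se}. The final comparison is Lindeberg's replacement method.

Section 2 collects the preliminaries. Section 3 treats the Markov limits, and Section 4 proves the main results. Section 5 gives two applications, and Section 6 concludes.

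\section{Preliminaries}

\subsection{Basics of nondegenerate martingales}

Fix $\Lambda\ge1$, and let $\mathbb S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$. For $z=(t,x)$ put $Q_r(z)=[t,t+r^2)\times B_r(x)$, and let $Q_r=Q_r(0)$. We write $Z_t=(t,X_t)$.

\begin{defn}
A continuous martingale $X$ is \emph{elliptic} if $d\langle X\rangle_t=\hat a_t\,dt$ with $\hat a_t\in\mathbb S$. It is an \emph{$a$-diffusion}, for a Borel map $a:\R^d\to\mathbb S$, if $\hat a_t=a(X_t)$.

A locally bounded Borel function $U$ on $[t_1,t_2)\times O$, with $O$ open, is \emph{caloric} if from each point $z$ there starts an elliptic martingale such that $U(z)=\E U(Z_\tau)$ for every stopping time $\tau$ up to which $Z$ stays in a fixed compact subset of the domain. It is \emph{$a$-caloric} if these martingales can be taken to be $a$-diffusions.
\end{defn}

No uniqueness is presupposed in this definition. Subtracting an affine function of $x$ preserves both properties. The \emph{excess} of $U$ is
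\[
e_r(U;z)=\inf_{\ell}\sup_{Q_r(z)}|U-\ell|,
\]
where $\ell$ runs over the affine functions of $x$.

\begin{lemma}[Krylov's estimate \cite{Kr80,LM}]\label{kry}
Let $Y$ be a square integrable martingale whose continuous part is elliptic. For Borel $f\ge0$ and $\tau>0$,
\[
\E\int_0^\tau f(Y_s)\,ds\le C(d,\Lambda)\,\|f\|_{L^d}\,\E|Y_\tau-Y_0|.
\]
\end{lemma}
\begin{proof}
We recall why jumps are allowed. It suffices to take $f\in C_c$. The Brenier potential $\psi$ transporting $f^d\,dx$ to Lebesgue measure on a centered ball is convex, with $|\nabla\psi|\le C\|f\|_{L^d}$ and $\det D^2\psi\ge f^d$ a.e.\ \cite{Vi}. Hence the mollifications satisfy $\operatorname{tr}(\hat aD^2\psi_\epsilon)\ge cf_\epsilon$ for $\hat a\in\mathbb S$. In It\^o's formula for $\psi_\epsilon(Y)$, the jump correction is nonnegative by convexity. Take expectations and let $\epsilon\to0$.
\end{proof}

We also use the following classical facts.

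\begin{lemma}\label{facts}
\begin{itemize}
\item[(i)] \cite{KS,CC} There is $\kappa=\kappa(d,\Lambda)\in(0,1)$ such that caloric functions satisfy
\[
\osc_{Q_r(z)}U\le C(d,\Lambda)(r/R)^\kappa\osc_{Q_R(z)}U,\qquad r\le R.
\]
Nonnegative time-independent caloric functions satisfy Harnack's inequality, with constants depending only on $d$ and $\Lambda$.
\item[(ii)] \cite{Kr73,SV} For every $a$ there is a strong Markov family of $a$-diffusions. Conditioning and concatenation at stopping times preserve $a$-diffusions. If uniqueness in law holds near each point of an open set, then it holds up to the exit from that set.
\item[(iii)] \cite{Kr80} Let $Y^n$ be as in Lemma \ref{kry}, with convergent starting points, and let their purely discontinuous parts tend to zero in $L^1$, uniformly on bounded time intervals. Then $(Y^n)$ is tight and its limit points are elliptic. If also $\E\int_0^\tau|\hat a^n_s-a(Y^n_s)|\,ds\to0$, then the limit points are $a$-diffusions on $[0,\tau]$.
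\end{itemize}
\end{lemma}

The last assertion follows from Lemma \ref{kry} by approximating $a$ with continuous maps. It implies that if $a_n\to a$ a.e., then limits of $a_n$-diffusions are $a$-diffusions, and locally uniform limits of $a_n$-caloric functions are $a$-caloric.

\subsection{Monotone maps and SFDVI with L\'evy jumps}

Let $\mathcal M_L(\R^n)$ be the set of maximal monotone maps on $\R^n$ with range in $\bar B_L$. Their values are nonempty, compact and convex. For such a map $S$ put
\[
\omega_r(\eta)=\operatorname{diam}S(B_r(\eta)).
\]

\begin{lemma}\label{mono}
\begin{itemize}
\item[(i)] The set $\mathcal M_L(\R^n)$ is sequentially compact for the convergence of graphs.
\item[(ii)] The Yosida approximation $S_\delta$ is Lipschitz, and $S_\delta(\eta)\in S(\eta-\delta S_\delta(\eta))$.
\item[(iii)] $S$ is single-valued a.e., and $\int_{B_\varrho(\eta_0)}\omega_r\,d\eta\le C(n,L)\varrho^{n-1}r$ for $r\le\varrho$.
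\end{itemize}
\end{lemma}
\begin{proof}
Parts (i) and (ii), a.e.\ single-valuedness, and the bound $|DS|(B_\varrho)\le C\varrho^{n-1}$ are standard; see \cite{AA}. Let $w\in S(\eta')$ with $\eta'\in B_r(\eta)$, let $c\in\R^n$, and let $v$ be a unit vector. Average the inequality
\[
\langle w-c,\eta''-\eta'\rangle\le\langle S(\eta'')-c,\eta''-\eta'\rangle
\]
over $\eta''\in B_r(\eta'+rv)$. This gives $\langle w-c,v\rangle\le Cr^{-n}\int_{B_{3r}(\eta)}|S-c|$. By Poincar\'e's inequality, $\omega_r(\eta)\le Cr^{1-n}|DS|(B_{3r}(\eta))$. Now integrate in $\eta$.
\end{proof}

In \eqref{sys} we take $X_t\in\R^d$, $u_t\in\R^{d_1}$, $w_t\in\R^{d_0}$ and a deterministic $x_0$. The fractional integral is the meaning given to $(dt)^\alpha$ in \cite{ZZH}.

\begin{defn}
A \emph{solution} of \eqref{sys} on $[0,T]$ consists of a filtered probability space, a Brownian motion $B$ and a Poisson measure $N$ with intensity $dt\,\nu(d\zeta)$ for that filtration, an adapted c\`adl\`ag process $X$, and a predictable process $u$, such that \eqref{sys} holds with $\tilde N=N-dt\,\nu(d\zeta)$.
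\end{defn}

Let $K$ be nonempty, compact and convex, and let $F_0$ be continuous and monotone. Put
\begin{equation}\label{defS}
S(\eta)=\{\Gamma u:\ u\in K,\ \langle F_0(u)-\Gamma^\top\eta,v-u\rangle\ge0\ \ \forall v\in K\}.
\end{equation}
Adding two variational inequalities shows that $S$ is monotone. It is bounded, and has nonempty convex values and a closed graph, so it is maximal monotone. Every solution of \eqref{sys} satisfies $w_t\in S(g(t,X_t))$.

\section{Diffusions governed by monotone maps and decay of the excess}

In this section there is no memory and there are no jumps. We begin with cones. Write $x=(x',x'')\in\R^k\times\R^{d-k}$, where $1\le k\le d$, and call $\{x'=0\}$ the \emph{edge}.

\begin{lemma}\label{cone}
The following holds after decreasing $\kappa=\kappa(d,\Lambda)$. Let $a(x)=a(x')$ be positively homogeneous of degree zero, and suppose that $a$-diffusions are unique in law near each point off the edge. Then there are $\beta_1\ge0$, $\gamma_1\ge\beta_1+\kappa/2$ and $C$, depending on $a$, such that for $\lambda\le1$:
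\begin{itemize}
\item[(a)] the mean time that an $a$-diffusion spends in $\{|x'|\le\lambda\}$ before leaving $\{|x'|<4\}$ is at most $C\lambda^{2-\beta_1}$;
\item[(b)] if $z$ lies on the edge and $U$ is $a$-caloric on $Q_1(z)$ with $|U|\le1$, then $e_\lambda(U;z)\le C\lambda^{\gamma_1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Use a block lower triangular square root of $a$. Then $X'$ solves an autonomous equation, every solution of that equation extends to an $a$-diffusion, and the law of $X'$ determines that of $X$. Let $T_r$ be the hitting time of $\{|x'|=r\}$. Up to $T_0$, the process $X'$ is unique in law, hence strong Markov and scale invariant.

Put $h(x')=\PP_{x'}(T_1<T_0)$ for $0<|x'|\le1$. Since $|X'|$ is a submartingale, $h(x')\ge|x'|$. Let
\[
h_*(r)=\min_{|x'|=r}h(x'),\qquad \beta=\inf_{0<r<1}\frac{\log h_*(r)}{\log r}\in[0,1],
\]
so that $h_*(r)\le r^\beta$. Take $\beta_1=\beta+\kappa/4$ and $\gamma_1\in(\beta+3\kappa/4,\beta+\kappa)$ with $\gamma_1\ne1$.

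Step 1: We prove (a). Choose $r_0\in(0,1)$ with $h_*(r_0)>r_0^{\beta_1}$. On the sphere $|x'|=r_0$, the continuous functions $\PP_{x'}(T_1<T_\epsilon)$ increase to $h$ as $\epsilon\downarrow0$. So one of them exceeds $r_0^{\beta_1}$ on the whole sphere. Fix that $\epsilon$. By scaling and iteration, the process started at radius $\lambda r_0/\epsilon$ reaches radius $4$ before radius $\lambda$ with probability at least $c\lambda^{\beta_1}$. Hence the mean number of passages from $\{|x'|\le\lambda\}$ to radius $\lambda r_0/\epsilon$ is at most $C\lambda^{-\beta_1}$. Each passage takes mean time at most $C\lambda^2$.

Step 2: We show that $a$-diffusions are unique in law. For $k=1$, $X'$ is a time-changed Brownian motion and this is classical. For $k\ge2$ we argue as in \cite{BP}. For a bounded function $f$ on the unit sphere put
\[
h_f(x')=\E_{x'}[f(X'_{T_1});\,T_1<T_0].
\]
Let $m_r$ and $M_r$ be the infimum and supremum of $h_f/h$ on the sphere of radius $r$. By the strong Markov property, $h_f-m_rh$ and $M_rh-h_f$ are nonnegative in the punctured ball of radius $r$. Apply Harnack's inequality to them and to $h$ on the connected sphere of radius $r/2$. This gives $M_{r/2}-m_{r/2}\le(1-c)(M_r-m_r)$ with $c=c(d,\Lambda)>0$. After decreasing $\kappa$, there is therefore a number $\pi(f)$ such that
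\begin{equation}\label{bh}
|h_f(x')-\pi(f)h(x')|\le C|x'|^\kappa h(x')\|f\|_\infty\le C|x'|^{\beta+\kappa}\|f\|_\infty,\qquad |x'|\le\tfrac12 .
\end{equation}

Let $X'$ be any solution started at $0$, and let $\epsilon<r/2$. Let $\tau_1=T_\epsilon$, and let $\tau_{j+1}$ be the first time at radius $\epsilon$ after the first return to $0$ following $\tau_j$. Then
\[
\E f(X'_{T_r}/r)=\sum_j\E[h_f(X'_{\tau_j}/r);\tau_j<T_r],\qquad 1=\sum_j\E[h(X'_{\tau_j}/r);\tau_j<T_r].
\]
Letting $\epsilon\to0$ and using \eqref{bh}, we get $\E f(X'_{T_r}/r)=\pi(f)$.

Now delete from the path of any solution each interval between a visit to $0$ and the next visit to radius $r$. The law of the remaining process is uniquely determined. By Lemma \ref{kry}, the time deleted from a bounded interval tends to zero with $r$. So the law of $X'$ is unique. In particular, $a$-caloric functions form a linear space that is invariant under translations in $(t,x'')$.

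Step 3: We show that an $a$-caloric function $U$ on $[0,\infty)\times\R^d$ is an affine function of $x$ if, for some $s\le\gamma_1$, it satisfies $\sup_{Q_R}|U|\le CR^s$ for all $R\ge1$.

This is trivial for $s<0$, and we increase $s$ in steps of $\kappa$. Let $v=(t,0,x'')$ with $t\ge0$. By Lemma \ref{facts}(i), $U(\cdot+v)-U$ has growth exponent $s-\kappa<1$. By induction it is affine, and hence constant. This constant is additive and continuous in $v$, so
\[
U=c_0t+\langle c,x''\rangle+U_0(x').
\]
Since $\gamma_1<2$, we have $c_0=0$, and $U_0$ is $a$-caloric. If $k=1$, optional stopping on intervals shows that $U_0$ is affine. If $k\ge2$, assume $U_0(0)=0$ and put $f=U_0(R\,\cdot)$. Then $\pi(f)=U_0(0)=0$ and $U_0(x')=h_f(x'/R)$. By \eqref{bh},
\[
|U_0(x')|\le C|x'|^{\beta+\kappa}R^{\gamma_1-\beta-\kappa}\longrightarrow0\qquad(R\to\infty).
\]

Step 4: We prove (b), with $z=0$. Let $e_r^*\ge e_r$ be the uniform distance on $Q_r$ to the polynomials in $x$ of degree less than $\gamma_1$. If (b) fails, there are $U_n$ and $r_n\to0$ with
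\[
r_n^{-\gamma_1}e^*_{r_n}(U_n)\ge\tfrac12\sup_{r_n\le r\le1}r^{-\gamma_1}e_r^*(U_n)\longrightarrow\infty .
\]
Rescale $Q_{r_n}$ to $Q_1$, subtract the best polynomial, and normalize so that $e_1^*=1$. Then $e_R^*\le2R^{\gamma_1}$ for $1\le R\le1/r_n$. Comparing the best polynomials at dyadic radii bounds the functions themselves by $CR^{\gamma_1}$ on $Q_R$. A subsequence converges locally uniformly. By Step 3, the limit is a polynomial of degree less than $\gamma_1$. This contradicts $e_1^*=1$.
\end{proof}

From now on
\[
p=1+\kappa/4,\qquad p'=\frac{p}{p-1},\qquad 2-\frac1{dp'}<q<2 .
\]
Fix $L_1\ge1$. Let $\mathcal A$ be the class of coefficients $a=A\circ S$, where $A:\R^d\to\mathbb S$ is $L_1$-Lipschitz and $S\in\mathcal M_{L_1}(\R^d)$. It is invariant under translations and dilations. By Lemma \ref{kry}, the values of $a$ on a null set do not matter.

Let $a\in\mathcal A$, let $U$ be $a$-caloric on $Q_4$ with $|U|\le1$, let $X$ be \emph{any} $a$-diffusion started in $\bar Q_1$, and let $\rho\le1$. Put
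\[
J(a,U,X,\rho)=\rho^{-qp}\,\E\int 1_{Q_1}(Z_t)\,e_\rho(U;Z_t)^p\,dt .
\]
For a nonempty compact set $\Sigma\subset\R^d$ with $\epsilon$-neighborhood $\Sigma^\epsilon$, let $\Theta_{\Sigma,\epsilon}(\rho)$ be the supremum of $J$ over all such data with $S(B_4)\subset\Sigma^\epsilon$. It is at most $\rho^{-qp}$. Call $\Sigma$ \emph{good} if $\sup_\rho\Theta_{\Sigma,\epsilon}(\rho)<\infty$ for some $\epsilon>0$.

Suppose that $z=(t,x)$, that $U$ is $a$-caloric on $Q_{4\lambda}(z)$, that $S(B_{4\lambda}(x))\subset\Sigma^\epsilon$, and that $\rho\le\lambda$. Condition at the hitting time of $\bar Q_\lambda(z)$, subtract an affine function and rescale. This gives
\begin{equation}\label{resc}
\rho^{-qp}\,\E\int1_{Q_\lambda(z)}(Z_s)\,e_\rho(U;Z_s)^p\,ds
\le\lambda^{2-qp}\,e_{4\lambda}(U;z)^p\,\Theta_{\Sigma,\epsilon}(\rho/\lambda)\,\PP\big(Z\text{ meets }\bar Q_\lambda(z)\big).
\end{equation}

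\begin{lemma}\label{loc}
If $a=A\circ S\in\mathcal A$ and the set $S(x_*)$ is good, then $a$-diffusions are unique in law near $x_*$.
\end{lemma}
\begin{proof}
After a translation and a dilation, $x_*=0$ and $S(B_4)\subset S(0)^\epsilon$, with $\epsilon$ as in the definition of a good set. Take a strong Markov family $(\PP_x)$ of $a$-diffusions, a bounded Lipschitz function $f$, and times $0<t_2<t_1$. The function $U(t,x)=\E_xf(X_{t_1-t})$ is $a$-caloric for $t<t_1$.

Let $r$ be small and $\rho=r\log(1/r)$. We claim that every $a$-diffusion started at $z=(t,x)$, with $t\le t_2$, satisfies
\begin{equation}\label{step0}
|\E U(Z_{t+r^2})-U(z)|\le Ce_\rho(U;z)\,\omega_\rho(x)^\kappa+Cr^3 .
\end{equation}
The probability of leaving $B_{\rho/2}(x)$ within time $r^2$ is $O(r^n)$ for every $n$. Freezing the coefficient at $A(w)$, for some $w\in S(x)$, therefore changes $X_{t+r^2}$ by at most $Cr\omega_\rho(x)+O(r^n)$ in $L^2$. Let $\ell$ attain $e_\rho(U;z)$. On $Q_{\rho/2}(z)$, the function $U-\ell$ is $\kappa$-H\"older in $x$ with constant $C\rho^{-\kappa}e_\rho(U;z)$. Everywhere, it is bounded by $C(1+|\cdot-x|/\rho)$. Thus $\E(U-\ell)(Z_{t+r^2})$ differs from a fixed Gaussian expectation by at most the right side of \eqref{step0}. This applies in particular to the Markov family. Since $\E\ell(X_{t+r^2})=\ell(x)$ for both processes, \eqref{step0} follows.

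Let $X$ be any $a$-diffusion started at time $0$ in $B_1$. Let $\tau\le t_2$ be a stopping time not exceeding the exit time from $B_1$. Sum \eqref{step0} over the points before $\tau$ of a grid of mesh $r^2$, and average over the shifts of the grid. As $r\to0$,
\[
|\E U(Z_\tau)-U(Z_0)|\le Cr^{-2}\,\E\int_0^{t_2}1_{B_1}(X_t)\,e_\rho(U;Z_t)\,\omega_\rho(X_t)^\kappa\,dt+o(1).
\]
By \eqref{resc} and a finite covering, the $L^p$ norm of $1_{B_1}e_\rho$ is $O(\rho^q)$. Since $\kappa p'\ge1$, Lemmas \ref{kry} and \ref{mono} show that the $L^{p'}$ norm of $1_{B_1}\omega_\rho^\kappa$ is $O(\rho^{1/(dp')})$. As $q+1/(dp')>2$, we get $\E U(Z_\tau)=U(Z_0)$.

Continue $X$ by the family $(\PP_x)$ after it leaves $B_1$. Along the resulting process $\hat X$, the function $U$ is a martingale. Hence $\E[f(\hat X_{t_1})\mid\mathcal F_t]=U(t,\hat X_t)$ for all $f$ and all $t<t_1$. So $\hat X$ has law $\PP_{X_0}$.
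\end{proof}

\begin{thm}\label{markov}
There is $C=C(d,\Lambda,L_1,q)$ such that $J(a,U,X,\rho)\le C$ for all data as above.
\end{thm}
\begin{proof}
We must show that $\bar B_{L_1}$ is good. Suppose not. If the intersection of a chain of nonempty compact sets is good with parameter $\epsilon$, then some member of the chain lies in its $\epsilon/2$-neighborhood and is good too. By Zorn's lemma there is thus a set $\Sigma$ that is not good, although all its proper nonempty compact subsets are good.

Choose data $(A_n\circ S_n,U_n,X^n,\rho_n)$ with $S_n(B_4)\subset\Sigma^{1/n}$ whose values $J_n$ satisfy
\[
J_n\to\infty,\qquad \sup_{\rho_n\le\rho\le1}\Theta_{\Sigma,1/n}(\rho)\le2J_n .
\]
Then $\rho_n\to0$. Along a subsequence, $A_n\to A$ and $U_n\to U$ locally uniformly, $S_n\to S$ as graphs, and $X^n\to X$ in law. With $a=A\circ S$, the function $U$ is $a$-caloric and $X$ is an $a$-diffusion. Also $S(B_4)\subset\Sigma$.

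If $x\in\bar B_1$ and $S(x)\ne\Sigma$, then $S(x)$ is good with some parameter $\epsilon$. For large $n$, the map $S_n$ sends a fixed ball around $x$ into $S(x)^\epsilon$. By \eqref{resc}, any compact set of such points makes a bounded contribution to $J_n$. Hence $S(x_*)=\Sigma$ for some $x_*\in\bar B_1$, and $\Sigma$ is convex.

Let $s_\Sigma$ be the support function of $\Sigma$. For $x\in B_4$ and $w\in S(x)\subset\Sigma$, monotonicity gives $\langle w-v,x-x_*\rangle\ge0$ for all $v\in\Sigma$. That is,
\[
S(x)\subset\partial s_\Sigma(x-x_*).
\]
So $a$ agrees a.e.\ on $B_4$ with the cone $A\circ\partial s_\Sigma(\cdot-x_*)$, whose edge is $E=x_*+(\Sigma-\Sigma)^\perp$. For $x\notin E$, the set $\partial s_\Sigma(x-x_*)$ is a proper face of $\Sigma$, and so it is good. By Lemma \ref{loc}, this cone satisfies the hypothesis of Lemma \ref{cone}, unless $\Sigma$ is a point.

Fix a small $\lambda$. The part of $Q_1$ at distance at least $\lambda/2$ from $E$ contributes at most $C_\lambda$ to $J_n$. Cover the rest by cylinders $Q_\lambda(z_i)$, with $z_i\in[0,1)\times E$, such that the $Q_{2\lambda}(z_i)$ have bounded overlap. After meeting $\bar Q_\lambda(z_i)$, an elliptic martingale spends mean time at least $c\lambda^2$ in $Q_{2\lambda}(z_i)$. Therefore
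\[
\limsup_n\sum_i\lambda^2\,\PP\big(Z^n\text{ meets }\bar Q_\lambda(z_i)\big)\le C\,\E\int_{t\le2}1\{|X_t|\le2,\ \dist(X_t,E)\le2\lambda\}\,dt\le C\lambda^{2-\beta_1}.
\]
For the last inequality, apply Lemma \ref{cone}(a) to each passage from $\bar B_2$ to $\partial B_3$. The number of passages begun before time $2$ has bounded mean. Moreover, Lemma \ref{cone}(b) gives $\limsup_n\max_ie_{4\lambda}(U_n;z_i)\le C\lambda^{\gamma_1}$. If $\Sigma$ is a point, then $a$ is constant on $B_4$, and both bounds hold with $\beta_1=\gamma_1=2$.

By \eqref{resc}, for large $n$,
\[
J_n\le C_\lambda+C\lambda^{2-\beta_1+\gamma_1p-qp}J_n,
\]
with $C$ independent of $\lambda$. If $\Sigma$ is a point, the exponent is $(2-q)p>0$. Otherwise it is at least $p\kappa/2-2(p-1)>0$. For small $\lambda$ this contradicts $J_n\to\infty$.
\end{proof}

\section{Well-posedness and stability of SFDVI with L\'evy jumps}

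We now return to \eqref{sys}, with $S$ given by \eqref{defS}.

\begin{assumption}\label{ass}
We have $\alpha\in(\frac12,1)$, and there are $L\ge1$ and $\bar G\in L^2(\nu)$ such that:
\begin{itemize}
\item[(i)] $K$ is nonempty, compact and convex, and $F_0:\R^{d_1}\to\R^{d_1}$ is continuous and is monotone on $K$;
\item[(ii)] $g$ and $\partial_xg$ are $L$-Lipschitz, and $\partial_xg\,\partial_xg^\top\ge L^{-1}I$;
\item[(iii)] $b,\sigma_1,\sigma$ are bounded by $L$ and $L$-Lipschitz in $(t,x,w)$; $G$ is $L$-Lipschitz as a map into $L^2(\nu)$, and $|G(t,x,w,\zeta)|\le\bar G(\zeta)$;
\item[(iv)] $\sigma\sigma^\top\ge L^{-1}I$.
\end{itemize}
\end{assumption}

No rank condition is placed on $\Gamma$, and $g(t,x)=x$ satisfies (ii). We enlarge $L$ so that $|\Gamma u|\le L$ whenever $\dist(u,K)\le1$. We take $\Lambda=L^2$, and extend the data to $t>T$ by their values at $T$.

\begin{defn}\label{approx}
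Let $w,\hat b,\hat\sigma_1,\hat\sigma,\hat G$ be predictable, with
\begin{equation}\label{bounds}
|w|,|\hat b|,|\hat\sigma_1|,|\hat\sigma|\le L,\qquad\hat\sigma\hat\sigma^\top\ge L^{-1}I,\qquad|\hat G|\le\bar G .
\end{equation}
Put
\[
Y_t=x_0+\int_0^t\hat\sigma_s\,dB_s+\int_0^t\!\!\int\hat G_s(\zeta)\,\tilde N(ds,d\zeta),\qquad
X_t=Y_t+\int_0^t\big[\hat b_s+\alpha(t-s)^{\alpha-1}\hat\sigma_{1,s}\big]ds .
\]
With $b,\sigma_1,\sigma,G$ evaluated at $(t,X_t,w_t)$, the \emph{defect} is
\[
D_t=\dist\big((g(t,X_t),w_t),\gr S\big)+|\hat b_t-b|+|\hat\sigma_{1,t}-\sigma_1|+|\hat\sigma_t-\sigma|+\|\hat G_t-G\|_{L^2(\nu)} .
\]
We call $(X,w)$ a \emph{$\delta$-solution} if $\E\int_0^TD_t\,dt\le\delta$.
\end{defn}

We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. By \eqref{bounds}, $\E_t|Y_{t+s}-Y_t|^2\le Cs$, and $X-Y$ is $\alpha$-H\"older on unit intervals with a deterministic constant.

\begin{lemma}\label{occ}
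Let $\theta_1=(2\alpha-1)/(6\alpha d)$. Every process as in Definition \ref{approx} satisfies
\[
\E\int_0^T\omega_r(g(t,X_t))\,dt\le Cr^{2\theta_1}.
\]
\end{lemma}
\begin{proof}
We may take $r$ small. Put $\tau=r^{1/\alpha}$, $\lambda=(\sqrt\tau/r)^{1/(3d)}$ and $\varrho=\lambda\sqrt\tau$, so that $r\ll\varrho\ll1$. For $s\in[t,t+\tau]$,
\[
g(s,X_s)=g(t,X_t+Y_s-Y_t)+O(r).
\]
By Assumption \ref{ass}(ii), $g(t,\cdot)$ can be completed to a uniformly bi-Lipschitz chart on $B_\varrho(X_t)$. So Lemma \ref{mono} gives $\int_{B_\varrho(X_t)}\omega_{Cr}(g(t,x))\,dx\le C\varrho^{d-1}r$. By Chebyshev's inequality and Lemma \ref{kry},
\[
\E_t\int_t^{t+\tau}\omega_r(g(s,X_s))\,ds\le C\tau\lambda^{-2}+C\sqrt\tau\,(\varrho^{d-1}r)^{1/d}\le C\tau\lambda^{-2}=C\tau r^{2\theta_1}.
\]
Sum over consecutive intervals.
\end{proof}

We fix the exponents
\begin{equation}\label{exps}
\gamma=\frac\kappa2,\qquad \varepsilon=\frac{\theta_1}{2p'},\qquad q=2-\varepsilon,\qquad q_0=q-\frac{\theta_1\varepsilon}4 .
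\end{equation}
Then $q$ is admissible in Section 3, and
\[
\gamma+2/p\ge2,\qquad \varepsilon/2\le1/p'\le\gamma/2,\qquad 2\varepsilon\le\gamma(2\alpha-1).
\]
In particular $3-2\alpha<q<2$. Such a $q$ exists precisely because $\alpha>\frac12$.

We next define the value function. A \emph{state} is a triple $\xi=(t,y,\varphi)$, where $t\ge0$, $y\in\R^d$, and the \emph{history} $\varphi=(\varphi^1,\dots,\varphi^4):[0,t]\to\R^{3d+d_0}$ is measurable and bounded by $4L$. Its \emph{position} is
\[
y+\int_0^t\big[\varphi^1(s)+\alpha(t-s)^{\alpha-1}\varphi^2(s)\big]ds .
\]
Fix $R_0\ge1$ and let $\chi(x)=x/\max(|x|,R_0)$. A process as in Definition \ref{approx} has the states
\[
\xi_t=(t,Y_t,\varphi|_{[0,t]}),\qquad\varphi(s)=(\hat b_s,\hat\sigma_{1,s},\chi(X_s),w_s),
\]
and the position of $\xi_t$ is $X_t$.

The \emph{regularized system} is the integral equation in \eqref{sys} with $w_t=S_\delta(g(t,X_{t-}))$. Its defect is at most $L\delta$. Its coefficients are Lipschitz, so it has a unique strong solution from every state. Let $f$ be a $1$-Lipschitz function on $L^1([0,T];\R^{3d+d_0})$ with $f(0)=0$. Put
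\[
V(\xi)=\E f(\varphi|_{[0,T]}),
\]
where the history of $\xi$ is continued by the regularized system. Then $|V|\le4LT$, and $V$ is a martingale along the regularized system. \emph{Below, constants $C$ do not depend on $\delta$, $R_0$ or $f$.}

For $\xi=(t,y,\varphi)$ let
\[
\mathcal N_r(\xi)=\{(t',y',\varphi'):\ t\le t'\le t+r^2,\ |y'-y|\le r,\ \varphi'=\varphi\text{ on }[0,t]\}.
\]
The usual Gronwall estimates show that $V$ is continuous, with histories compared in $L^1$, and that $\osc_{\mathcal N_r(\xi)}V\le C_\delta r$. The letter $\ell$ denotes an affine function of the coordinate $y$, not of the position. Thus $W=V-\ell$ is also a martingale along the regularized system. Define
\[
[W]_{\xi,r}=r^q+\sup_{R\ge r}\Big(\frac rR\Big)^q\sup_{\mathcal N_R(\xi)}|W|,\qquad
e_r(\xi)=\inf_\ell\sup_{\mathcal N_r(\xi)}|V-\ell|,\qquad
\bar e_r(\xi)=\inf_\ell\,[V-\ell]_{\xi,r}.
\]
If $\xi'\in\mathcal N_{\lambda r}(\xi)$, then $\mathcal N_R(\xi')\subset\mathcal N_{R+\lambda r}(\xi)$. Hence
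\begin{equation}\label{shift}
[W]_{\xi',r'}\le(2\lambda)^q[W]_{\xi,r}\qquad\text{for }\xi'\in\mathcal N_{\lambda r}(\xi),\ r\le r'\le\lambda r .
\end{equation}
Comparing the best affine functions at dyadic radii, and using $q>1$, gives
\begin{equation}\label{dyad}
\bar e_r(\xi)\le r^q+C\sum_{j\ge0}2^{-jq}e_{2^jr}(\xi).
\end{equation}

The next lemma controls the memory.

\begin{lemma}\label{mem}
Let $r\le1$. Let $\xi'=(t,y',\varphi')$ and $\xi''=(t,y'',\varphi'')$ have the same position, and suppose that $\mu=\|\varphi''-\varphi'\|_{L^1}\le8Lr^2$. Then every $W=V-\ell$ satisfies
\[
|W(\xi'')-W(\xi')|\le C\big(r^{2\alpha-1}+\mu r^{-q}\big)[W]_{\xi',r}.
\]
\end{lemma}
\begin{proof}
Put $\psi=\varphi''-\varphi'$ and
\[
\Delta(s)=\int_0^t\big[\psi^1(v)+\alpha(t+s-v)^{\alpha-1}\psi^2(v)\big]dv .
\]
Equality of the positions means that $y''-y'=-\Delta(0)$. So starting from $\xi''$ instead of $\xi'$ adds the deterministic term $\Delta(s)-\Delta(0)$ to the equation for $X_{t+s}$. For bounded $s>0$, the bounds $|\psi|\le8L$ and $\|\psi\|_{L^1}=\mu$ give
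\[
|\Delta(s)|\le C\min(r^{2\alpha},\mu s^{\alpha-1}),\qquad|\dot\Delta(s)|\le C\min(s^{\alpha-1},\mu s^{\alpha-2}).
\]

Let $\vartheta$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $r_j=2^jr$, and let $j_*\ge0$ be the first index with $r_{j_*}^2\ge2T$. Put $\Psi_{-1}=0$ and
\[
\Psi_j(s)=\vartheta(s/r_j^2)\Delta(s)-\Delta(0),\qquad0\le j\le j_* .
\]
For $j\ge1$, the difference $\Psi_j-\Psi_{j-1}$ is supported in $[r_j^2/8,r_j^2]$. Since $\alpha>\frac12$,
\begin{equation}\label{cm}
\|\dot\Psi_0\|_{L^2}\le Cr^{2\alpha-1},\qquad\|\dot\Psi_j-\dot\Psi_{j-1}\|_{L^2}\le C\mu r_j^{2\alpha-3}\quad(j\ge1).
\end{equation}
In particular, the norms $\|\dot\Psi_j\|_{L^2}$ are uniformly bounded.

Let $(\xi_s)$ be the regularized solution from $\xi'$. Let $\mathcal E_j$ be the terminal value of the stochastic exponential of $\int_t^\cdot\langle\sigma^\top(\sigma\sigma^\top)^{-1}\dot\Psi_j(s-t),dB_s\rangle$. Under $\mathcal E_j\,d\PP$, the process $Y$ acquires the drift $\Psi_j$. For $j=j_*$, the history on $[t,T]$ then has the same law as when we start from $\xi''$. Thus
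\[
|V(\xi'')-\E[\mathcal E_{j_*}f(\varphi)]|\le\mu\le\mu r^{-q}[W]_{\xi',r}.
\]

Let $j\ge0$ and $R\ge r_j$. The variable $\mathcal E_j$ is $\mathcal F_{t+R^2}$-measurable, and $\E[\mathcal E_jY_{t+R^2}]=y'-\Delta(0)=y''$. Hence
\[
\E[\mathcal E_jf(\varphi)]-\ell(y'')=\E[\mathcal E_jW(\xi_{t+R^2})].
\]
Since also $W(\xi')=\E W(\xi_{t+r^2})$ and $\mathcal E_{-1}=1$, we obtain
\begin{equation}\label{tele}
\E[\mathcal E_{j_*}f(\varphi)]-\ell(y'')-W(\xi')=\sum_{j=0}^{j_*}\E\big[(\mathcal E_j-\mathcal E_{j-1})\,W(\xi_{t+r_j^2})\big].
\end{equation}

The second moment bound on $Y$ gives
\[
\|W(\xi_{t+r_j^2})\|_{L^{2/q}}\le C(r_j/r)^q[W]_{\xi',r}.
\]
The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the Burkholder--Davis--Gundy inequality give
\[
\|\mathcal E_j-\mathcal E_{j-1}\|_{L^{2/(2-q)}}\le C\|\dot\Psi_j-\dot\Psi_{j-1}\|_{L^2}.
\]
By \eqref{cm}, the absolute value of \eqref{tele} is at most
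\[
C\Big(r^{2\alpha-1}+\mu r^{-q}\sum_{j=1}^{j_*}r_j^{\,q+2\alpha-3}\Big)[W]_{\xi',r}.
\]
The last sum is bounded because $q>3-2\alpha$.
\end{proof}

In the following sequences, $\delta$, $R_0$ and $f$ may depend on $n$.

\begin{lemma}\label{blow}
Let $r_n\to0$, $\xi_n=(t_n,y_n,\varphi_n)$, $W_n=V_n-\ell_n$ and $[W_n]_{\xi_n,r_n}\le C_1H_n$. Suppose that for each $\lambda\ge1$ and all large $n$,
\[
\osc_{\mathcal N_{\rho r_n}(\xi)}W_n\le C_\lambda\rho^\gamma H_n\qquad\text{for }\xi\in\mathcal N_{\lambda r_n}(\xi_n),\ \rho\le1 .
\]
Then, along a subsequence,
\[
H_n^{-1}W_n(t_n+r_n^2s,\,y_n+r_ny,\,\varphi)\longrightarrow U(s,y),
\]
locally uniformly on $[0,\infty)\times\R^d$ and uniformly over the continuations $\varphi$ of $\varphi_n$. The limit is caloric, and $|U|\le C_1\max(1,\sqrt s,|y|)^q$. From each point, $U$ is a martingale along a limit of the rescaled processes $Y$ of the regularized systems.
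\end{lemma}
\begin{proof}
For the continuation by zero, apply the Arzel\`a--Ascoli theorem. Any other state in $\mathcal N_{\lambda r_n}(\xi_n)$ has the same time and position as a state with zero continuation whose $y$-coordinate differs by $O(r_n^{2\alpha})=o(r_n)$. By \eqref{shift} and Lemma \ref{mem} at radius $\lambda r_n$, the two values of $W_n/H_n$ differ by $O(r_n^{2\alpha-1}+r_n^{2-q})$. This proves the convergence.

Start the regularized system at a fixed rescaled point, and put $Y^n_s=(Y_{t_n+r_n^2s}-y_n)/r_n$. On a bounded time interval, the compensated jumps with $\bar G\le\epsilon$ contribute at most $C\int_{\bar G\le\epsilon}\bar G^2d\nu$ in mean square. The others contribute at most $Cr_n\int_{\bar G>\epsilon}\bar G\,d\nu$ in mean. So Lemma \ref{facts}(iii) applies. The second moments of $Y^n$ are bounded and $q<2$, so the martingale property of $W_n/H_n$ passes to the limit by uniform integrability.
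\end{proof}

We deduce a Krylov--Safonov estimate for the system with memory and jumps.

\begin{lemma}\label{hold}
For every $W=V-\ell$, every state $\xi$ and all $0<r\le R$,
\[
\osc_{\mathcal N_r(\xi)}W\le C(r/R)^\gamma[W]_{\xi,R}.
\]
Consequently,
\begin{equation}\label{hold2}
\osc_{\mathcal N_r(\xi)}V\le Cr^\gamma,\qquad e_r(\xi')\le C(r/R)^\gamma\,\bar e_R(\xi)\quad\text{for }\xi'\in\mathcal N_R(\xi).
\end{equation}
\end{lemma}
\begin{proof}
First let $R\le1$. For a state $\xi'$ that continues $\xi$, let $\lambda(\xi')$ be the least $\lambda\ge1$ with $\xi'\in\mathcal N_{\lambda R}(\xi)$. Put
\[
M=\sup_{\xi',\ r\le R}\ \frac{\osc_{\mathcal N_r(\xi')}W}{\lambda(\xi')^q\,(r/R)^\gamma\,[W]_{\xi,R}} .
\]
This is finite, because $\osc_{\mathcal N_r}W\le C_{\delta,\ell}\,r$. We claim that it is uniformly bounded.

Otherwise $M_n\to\infty$ along some sequence. Choose $(\xi_n',r_n)$ at which the quotient is at least $M_n/2$, and let $H_n$ be its numerator. By \eqref{shift}, $r_n/R_n\to0$. For $\xi'\in\mathcal N_{R_n}(\xi'_n)$ we have $\lambda(\xi')\le2\lambda(\xi_n')$, so
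\begin{equation}\label{grow}
\osc_{\mathcal N_{\rho r_n}(\xi')}W_n\le C\rho^\gamma H_n\qquad\text{for }\rho\le R_n/r_n .
\end{equation}
For $\rho\ge R_n/r_n$, \eqref{shift} gives
\[
\sup_{\mathcal N_{\rho r_n}(\xi_n')}|W_n|\le C(\rho r_n/R_n)^q(R_n/r_n)^\gamma H_n/M_n\le C\rho^qH_n .
\]
Also $r_n^q\le(r_n/R_n)^\gamma R_n^q\le CH_n$. Hence $[W_n-W_n(\xi_n')]_{\xi_n',r_n}\le CH_n$.

Lemma \ref{blow} now yields a caloric function $U$ with $\osc_{Q_1}U=1$. By \eqref{grow}, $\osc_{Q_\rho}U\le C\rho^\gamma$ for all $\rho$. Since $\gamma<\kappa$, this contradicts Lemma \ref{facts}(i) as $\rho\to\infty$.

Taking $R=1$ and $\ell=0$ gives the first bound in \eqref{hold2}. If $R>1$, the boundedness of $V$ gives $|\nabla\ell|\le C[W]_{\xi,R}/R$. Together with $\osc_{\mathcal N_r}V\le Cr^\gamma\le C(r/R)^\gamma R^q$, this proves the estimate for $R>1$. The second bound in \eqref{hold2} follows from \eqref{shift}.
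\end{proof}

Monotonicity enters in the next lemma. Let $(\xi_t)$ be the states of a $\delta$-solution, continued after $T$ by the regularized system. Then $\E\int_0^{T+1}D_t\,dt\le C\delta$.

\begin{lemma}\label{one}
There is $C_0$ with the following property. For all $\rho\le1$ and $\lambda\ge1$ there is $\epsilon_0\in(0,1)$ such that, if $r\le\epsilon_0$ and $\delta\le\epsilon_0r$, then
\[
\E_t\Big[r^{-2}\int_t^{t+r^2}e_{\rho r}(\xi_s)^p\,1\{|Y_s-Y_t|\le\lambda r\}\,ds\Big]\le C_0\,\rho^{qp}\,\bar e_r(\xi_t)^p
\]
almost surely on the event
\begin{equation}\label{event}
\E_t\Big[r^{-2}\int_t^{t+r^2}D_s\,ds\Big]\le\epsilon_0r .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\rho$ and $\lambda$, and suppose that the assertion fails for $\epsilon_0=1/n$ for all $n\ge2$. Passing to conditional laws, we get counterexamples that start from deterministic states $\xi_n=(t_n,y_n,\varphi_n)$ with positions $x_n$. Let $H_n=\bar e_{r_n}(\xi_n)$, and choose $\ell_n$ with $[V_n-\ell_n]_{\xi_n,r_n}\le2H_n$. By Lemma \ref{hold} and \eqref{shift}, Lemma \ref{blow} applies and gives a limit $U$.

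Along a further subsequence,
\[
S^n=S(g(t_n,x_n)+r_n\,\cdot)\to S^\infty,\qquad\partial_xg(t_n,x_n)\to P,\qquad\sigma\sigma^\top(t_n,x_n,\cdot)\to A^\infty .
\]
Put $a(y)=A^\infty(S^\infty(Py))$. The matrix $P$ is onto, the map $\tilde S=P^\top S^\infty(P\,\cdot)$ is maximal monotone, and $S^\infty(Py)=(PP^\top)^{-1}P\tilde S(y)$. So $a\in\mathcal A$, with $L_1$ depending only on the data.

Let $Y^n_s=(Y_{t_n+r_n^2s}-y_n)/r_n$. While $(s,Y^n_s)$ stays bounded, the $\alpha$-H\"older bound on $X-Y$ gives
\[
g(t_n+r_n^2s,X_{t_n+r_n^2s})=g(t_n,x_n)+r_n\big(PY^n_s+o(1)\big).
\]
Fix $\epsilon>0$. If the defect at that time is at most $\epsilon r_n$, then $w$ is within $o(1)$ of $S^n(B_{2\epsilon}(PY_s^n))$, and hence of $S^\infty(B_{3\epsilon}(PY^n_s))$. In that case
\[
|\hat\sigma\hat\sigma^\top-a(Y^n_s)|\le C\operatorname{diam}S^\infty(B_{3\epsilon}(PY^n_s))+o(1).
\]
By \eqref{event}, the set of $(s,\omega)$ with $s\le1$ where the defect exceeds $\epsilon r_n$ has measure tending to zero. Use Lemmas \ref{kry} and \ref{mono} on bounded sets and Chebyshev's inequality outside them, and let $n\to\infty$ and then $\epsilon\to0$. We obtain
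\[
\E\int_0^1|\hat\sigma\hat\sigma^\top-a(Y^n_s)|\,ds\to0 .
\]
So a subsequence of $Y^n$ converges to an $a$-diffusion $Y^\infty$ on $[0,1]$. The same argument applies to the regularized systems on all bounded intervals, since $\delta_n/r_n\to0$. Thus $U$ is $a$-caloric.

By the uniform convergence in Lemma \ref{blow}, the left side of the assertion divided by $H_n^p$ has upper limit at most
\[
\E\int_0^1e_\rho(U;(s,Y^\infty_s))^p\,ds .
\]
Cover $[0,1)\times\R^d$ by cylinders $Q_1((0,y_i))$, with the $y_i$ in a lattice. On $Q_4((0,y_i))$ we have $|U|\le C(1+|y_i|)^2$, and the $i$th cylinder is met with probability at most $Ce^{-c|y_i|^2}$. By Theorem \ref{markov} and \eqref{resc}, the last expectation is at most $C_2\rho^{qp}$, with $C_2$ independent of $\rho$ and $\lambda$. The choice $C_0=C_2+1$ gives a contradiction.
\end{proof}

We can now prove the central estimate. Let $\mathcal W_1$ be the Wasserstein distance of order one between laws on $L^1([0,T];\R^{d+d_0})$.

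\begin{thm}[Stability of approximate solutions]\label{main}
Under Assumption \ref{ass}, there are $\theta=\theta(d,L,\alpha)>0$ and $C$ such that any two $\delta$-solutions, on any probability spaces, satisfy
\[
\mathcal W_1\big(\operatorname{Law}(X,w),\operatorname{Law}(\tilde X,\tilde w)\big)\le C\delta^\theta .
\]
\end{thm}
\begin{proof}
We may take $\delta$ small. Put $r_*=\delta^{1/4}$, and let $(\xi_t)$ be the states of a $\delta$-solution. Let $m(r)$ and $\bar m(r)$ be the norms of $e_r(\xi_t)$ and $\bar e_r(\xi_t)$ in $L^p([0,T]\times\Omega)$. The proof has four steps.

Step 1: We show that $\bar m(r_*)\le Cr_*^{q_0}$. Take $\rho,\lambda,\epsilon_0$ as in Lemma \ref{one}, with $\rho$ and $\lambda$ to be chosen, and let $r_*\le r\le\epsilon_0$. Then $\delta\le r^4\le\epsilon_0r$, and
\[
m(\rho r)^p\le\E\int_0^{r^2}e_{\rho r}(\xi_t)^p\,dt+\E\int_0^Tr^{-2}\int_t^{t+r^2}e_{\rho r}(\xi_s)^p\,ds\,dt .
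\]
By \eqref{hold2}, the first term is at most $Cr^{2+\gamma p}\le Cr^{2p}$. We split the second term into three parts.
\begin{itemize}
\item The pairs $(t,\omega)$ that violate \eqref{event} have measure at most $C\delta/(\epsilon_0r)\le Cr^{2p}/\epsilon_0$, and the excess is bounded.
\item Where \eqref{event} holds and $|Y_s-Y_t|\le\lambda r$, we use Lemma \ref{one}.
\item For $2^j>\lambda$, the event $2^{j-1}r<|Y_s-Y_t|\le2^jr$ has conditional probability at most $C4^{-j}$. On this event, \eqref{hold2} gives $e_{\rho r}(\xi_s)\le C2^{-j\gamma}\bar e_{2^jr}(\xi_t)$.
\end{itemize}
Since $\gamma+2/p\ge2$, we obtain
\begin{equation}\label{rec}
m(\rho r)\le C\rho^q\,\bar m(r)+C\sum_{2^j>\lambda}4^{-j}\,\bar m(2^jr)+C_{\epsilon_0}r^2,
\end{equation}
where $C$ does not depend on $\rho$ or $\lambda$.

Let $M=\sup_{R\ge\rho r_*}R^{-q_0}m(R)$, which is finite. By \eqref{dyad}, $\bar m(R)\le CR^q+CMR^{q_0}$ for $R\ge r_*$. So \eqref{rec} gives
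\[
m(\rho r)\le C(\rho^q+\lambda^{q_0-2})Mr^{q_0}+C_{\epsilon_0}r^{q_0}.
\]
Choose $\rho$, and then $\lambda$, so that $C(\rho^q+\lambda^{q_0-2})\le\rho^{q_0}/2$. For $R\ge\rho\epsilon_0$, the quantity $R^{-q_0}m(R)$ is bounded because $V$ is bounded. Hence $M\le M/2+C$, and the claim follows.

Step 2: We compare the two dynamics over one time step. From now on $r=r_*$. For $t\le T$, start the regularized system from $\xi_t$, with the same $B$ and $N$, and mark its processes by a prime. Put
\[
\Xi_t=\E_t\Big[r^{-2}\int_t^{t+r^2}\big(|\varphi(s)-\varphi'(s)|+|\hat\sigma_s-\hat\sigma'_s|+\|\hat G_s-\hat G'_s\|_{L^2(\nu)}\big)ds\Big].
\]
The integrand is bounded, and it is at most $C(D_s+|X_s-X_s'|+|w_s-w_s'|)$. If $D_s$, $|X_s-X_t|$ and $|X'_s-X_t|$ are all at most $\sqrt r$, then
\[
|w_s-w_s'|\le\sqrt r+\omega_{C\sqrt r}(g(t,X_t)).
\]
The complementary event has conditional probability at most $Cr+\E_tD_s/\sqrt r$. By Lemma \ref{occ},
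\begin{equation}\label{xi}
\E\int_0^T\Xi_t\,dt\le Cr^{\theta_1}.
\end{equation}

Step 3: We show that
\begin{equation}\label{lind}
|\E_tV(\xi_{t+r^2})-V(\xi_t)|\le C\,\bar e_r(\xi_t)\big(\Xi_t^{\gamma/2}+r^{\gamma(2\alpha-1)}+r^\varepsilon\,\Xi_t^{\varepsilon/2}\big).
\end{equation}
Let $\xi'=(t+r^2,y',\varphi')$ be the state reached by the regularized system, and write $\xi''=\xi_{t+r^2}=(t+r^2,y'',\varphi'')$. Given $\mathcal F_t$, choose $W=V-\ell$ with $[W]_{\xi_t,r}\le2\bar e_r(\xi_t)$. Since $\E_tV(\xi')=V(\xi_t)$ and $\E_ty'=\E_ty''$, the left side of \eqref{lind} equals $|\E_t[W(\xi'')-W(\xi')]|$.

Let $\xi^\circ=(t+r^2,y^\circ,\varphi')$ be the state with history $\varphi'$ that has the same position as $\xi''$. Then $|y^\circ-y''|\le Cr^{2\alpha}$. Put
\[
\mu=\|\varphi''-\varphi'\|_{L^1}\le8Lr^2,\qquad\upsilon=\frac{|y^\circ-y'|}r,\qquad\lambda_*=C\Big(1+\frac{|y'-Y_t|+|y''-Y_t|}r\Big).
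\]
Here $C$ is so large that $\upsilon\le\lambda_*$ and all three states lie in $\mathcal N_{\lambda_*r}(\xi_t)$. By It\^o's isometry,
\[
\E_t\lambda_*^2\le C,\qquad\E_t\upsilon^2\le C(\Xi_t+r^{4\alpha-2}),\qquad\E_t\mu\le r^2\,\Xi_t .
\]
Apply Lemma \ref{hold} at $\xi'$ with $R=\lambda_*r$, and Lemma \ref{mem} at $\xi^\circ$. With \eqref{shift}, they give
\begin{align*}
|W(\xi^\circ)-W(\xi')|&\le C\lambda_*^{q-\gamma}\,\upsilon^\gamma\,\bar e_r(\xi_t),\\
|W(\xi'')-W(\xi^\circ)|&\le C\lambda_*^q\big(r^{2\alpha-1}+r^\varepsilon\mu/r^2\big)\,\bar e_r(\xi_t).
\end{align*}
By H\"older's inequality, $\E_t[\lambda_*^{q-\gamma}\upsilon^\gamma]\le C(\E_t\upsilon^2)^{\gamma/2}$ and $\E_t[\lambda_*^q\mu/r^2]\le C\Xi_t^{\varepsilon/2}$. This proves \eqref{lind}.

Step 4: We sum the errors. For $s\in[0,r^2)$, add \eqref{lind} over the times $t=s+ir^2<T$, and then average over $s$. By \eqref{hold2}, the initial interval $[0,s]$ costs at most $Cr^\gamma$. For $t\ge T$ we have $V(\xi_t)=f(\varphi)$. Since $\Xi$ is bounded and $\varepsilon/2\le1/p'\le\gamma/2$, \eqref{xi} gives
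\[
\|\Xi^{\gamma/2}\|_{L^{p'}}\le Cr^{\theta_1/p'}=Cr^{2\varepsilon},\qquad\|\Xi^{\varepsilon/2}\|_{L^{p'}}\le Cr^{\theta_1\varepsilon/2}.
\]
By H\"older's inequality, Step 1 and \eqref{exps},
\[
|\E f(\varphi)-V(\xi_0)|\le Cr^\gamma+Cr^{q_0-2}\big(r^{2\varepsilon}+r^{\varepsilon+\theta_1\varepsilon/2}\big)\le Cr^{\theta_1\varepsilon/4}=C\delta^{2\theta},
\]
where $\theta=\theta_1\varepsilon/32$. The number $V(\xi_0)$ is the same for all $\delta$-solutions.

Finally, let $f_0$ be $1$-Lipschitz on $L^1([0,T];\R^{d+d_0})$ with $f_0(0)=0$, and take $f(\varphi)=R_0^{-1}f_0(R_0\varphi^3,\varphi^4)$. Since $\E\|X-R_0\chi(X)\|_{L^1}\le C/R_0$,
\[
|\E f_0(X,w)-\E f_0(\tilde X,\tilde w)|\le CR_0\delta^{2\theta}+C/R_0 .
\]
Choose $R_0=\delta^{-\theta}$ and use Kantorovich duality.
\end{proof}

\begin{thm}[Existence and uniqueness]\label{wp}
Under Assumption \ref{ass}, system \eqref{sys} has a solution, and all solutions give the same law to $(X,w)$.
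\end{thm}
\begin{proof}
A solution is a $\delta$-solution for every $\delta>0$. So uniqueness follows from Theorem \ref{main}.

For existence, let $(X^\delta,w^\delta)$ solve the regularized system. By Aldous's criterion and the H\"older bound, the pairs $(Y^\delta,X^\delta-Y^\delta)$ are tight in $D([0,T];\R^d)\times C([0,T];\R^d)$. By Skorokhod's theorem, we may assume that they converge almost surely along a sequence $\delta\to0$, to a limit $(Y,X-Y)$.

Lemma \ref{occ} and Fatou's lemma give $\E\int_0^T\omega_r(g(t,X_t))\,dt\le Cr^{2\theta_1}$ for all $r$. Thus $S(g(t,X_t))$ is a single point $w_t$ for a.e.\ $(t,\omega)$. Since the graph of $S$ is closed, $w^\delta_t\to w_t$ for a.e.\ $(t,\omega)$.

By dominated convergence, $X-Y$ equals the sum of the two drift integrals in \eqref{sys}, and $Y$ solves the martingale problem with the characteristics prescribed by $\sigma$ and $G$. The representation theorem \cite[Ch.~XIV]{Ja} supplies $B$ and $N$ on an extension of the space. For $u_t$, take a Borel selection of the solution set of the variational inequality at $(t,X_{t-})$.
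\end{proof}

We next perturb all the data. Let $\varpi$ be the modulus of continuity of $F_0$ on the closed unit neighborhood of $K$.

\begin{thm}[Multi-parameter stability]\label{stab}
Let Assumption \ref{ass} hold, let $(X,u)$ solve \eqref{sys}, and let $\epsilon\le1$. Let $(\tilde X,\tilde u)$ solve a perturbed system with a closed constraint set $\tilde K$, a mapping $\tilde F(t,x,u)$, and measurable coefficients that satisfy \eqref{bounds}. Suppose that:
\begin{itemize}
\item[(i)] the Hausdorff distance between $\tilde K$ and $K$ is at most $\epsilon$;
\item[(ii)] $|\tilde F(t,x,u)-F_0(u)+\Gamma^\top g(t,x)|\le\epsilon$ for $u\in\tilde K$;
\item[(iii)] the perturbed coefficients are uniformly within $\epsilon$ of $b,\sigma_1,\sigma,G$, the last in $L^2(\nu)$.
\end{itemize}
Then
\[
\mathcal W_1\big(\operatorname{Law}(\tilde X,\Gamma\tilde u),\operatorname{Law}(X,\Gamma u)\big)\le C(\epsilon+\varpi(\epsilon))^{\theta/2}.
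\]
\end{thm}
\begin{proof}
Fix $(t,\omega)$, and put $\eta=g(t,\tilde X_t)$ and $\tilde w=\Gamma\tilde u_t$. By Minty's theorem there is $(\eta',w')\in\gr S$ with $\eta'+w'=\eta+\tilde w$. Write $w'=\Gamma u'$ as in \eqref{defS}, and let $\bar u$ be the projection of $\tilde u_t$ onto $K$. Put $\epsilon'=\epsilon(1+|\eta|)+\varpi(\epsilon)$.

Test the perturbed inequality with a point of $\tilde K$ nearest to $u'$, and the exact one with $\bar u$. This gives
\[
\langle F_0(\bar u)-\Gamma^\top\eta,u'-\bar u\rangle\ge-C\epsilon',\qquad\langle F_0(u')-\Gamma^\top\eta',\bar u-u'\rangle\ge0 .
\]
Adding them and using monotonicity,
\[
|\eta-\eta'|^2=|\tilde w-w'|^2=-\langle\eta-\eta',\tilde w-w'\rangle\le C\epsilon' .
\]
Since $\E|\eta|\le C$, the pair $(\tilde X,\Gamma\tilde u)$ is a $\delta$-solution with $\delta=C(\epsilon+\varpi(\epsilon))^{1/2}$. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
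In finite dimensions, closed convex sets that converge to a compact set in the sense of Mosco also converge in Hausdorff distance. So Theorem \ref{stab} is a counterpart of the stability theorem of \cite{ZZH}, with a rate and without strong monotonicity. It applies in particular to the strongly monotone mappings $F_0(u)+\epsilon u$ as $\epsilon\to0$. By tightness, the state processes also converge in law in the Skorokhod topology.
\end{remark}

For the Euler scheme, let $t_i=i\tau$. Let $u_i$ be any $\mathcal F_{t_i}$-measurable solution of the variational inequality at $(t_i,X^\tau_{t_i})$. On $(t_i,t_{i+1}]$, put $w^\tau=\Gamma u_i$ and freeze the four coefficients at $(t_i,X^\tau_{t_i},\Gamma u_i)$. The fractional kernel is integrated exactly.

\begin{cor}\label{euler}
Under Assumption \ref{ass}, and for every choice of the $u_i$,
\[
\mathcal W_1\big(\operatorname{Law}(X^\tau,w^\tau),\operatorname{Law}(X,w)\big)\le C\tau^{\theta/2}.
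\]
\end{cor}
\begin{proof}
On $(t_i,t_{i+1}]$, the defect is at most $C(\tau+|X^\tau_t-X^\tau_{t_i}|)$. Its mean is $O(\sqrt\tau)$, so Theorem \ref{main} applies.
\end{proof}

\begin{thm}[Sharpness]\label{sharp}
\begin{itemize}
\item[(a)] For every $\alpha\in(0,\frac12)$, there are data that satisfy Assumption \ref{ass}(i)--(iv) and for which the law of $X$ is not unique.
\item[(b)] Under Assumption \ref{ass}, pathwise uniqueness can fail.
\item[(c)] Without Assumption \ref{ass}(iv), uniqueness in law can fail for every $\alpha$.
\end{itemize}
\end{thm}
\begin{proof}
Take $d=1$, $K=[-1,1]$, $\Gamma=1$, $F_0=0$, $g=x$, $x_0=0$ and $b=G=0$. The variational inequality says that $u_t=\sgn X_t$ when $X_t\ne0$.

(a) Let $\sigma=1$, and let $\sigma_1(w)=w$ on $K$. Put $\varsigma=1_{[0,\infty)}-1_{(-\infty,0)}$ and
\[
X^0_t=B_t+t^\alpha,\qquad X^{n+1}_t=B_t+\alpha\int_0^t(t-s)^{\alpha-1}\varsigma(X^n_s)\,ds .
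\]
The function $\varsigma$ is nondecreasing and right continuous. So $X^n$ decreases to a solution $X$, with $u=\varsigma(X)$. Since $\alpha<\frac12$, we have $B_t/t^\alpha\to0$ as $t\downarrow0$. Hence $X^0\ge0$ on a random initial interval, and all the $X^n$ coincide there. Thus $X_t/t^\alpha\to1$ almost surely. The pair $(-X,-u)$ is a solution driven by $-B$, and it has a different law.

(b) Let $\sigma_1=0$ and $\sigma(w)=(\cos\frac{\pi w}2,\sin\frac{\pi w}2)$, with a planar Brownian motion $B$. Every solution $X$ is a Brownian motion, and it satisfies Tanaka's equation $dX=\sgn(X)\,dB^2$. So $(-X,-u)$ is a second solution with the same $B$.

(c) Let $\sigma=0$, and let $\sigma_1(w)=w$ on $K$. Both $X_t=t^\alpha$ and $X_t=-t^\alpha$ are solutions.
\end{proof}

\section{Applications}

\subsection{The stochastic spatial price equilibrium problem}

Consider the market of \cite[Section 5.1]{ZZH}, with finite route capacities. The state $X=(P,\Pi)$ consists of the supply prices $P_i$ and the demand prices $\Pi_j$. The shipments satisfy $0\le u_{ij}\le k_{ij}$, and the unit transportation costs are $c_{ij}(u)$. Equilibrium is the variational inequality on $K=\prod_{i,j}[0,k_{ij}]$ for the mapping
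\[
F_{ij}(X,u)=c_{ij}(u)+P_i-\Pi_j .
\]
The drift, memory, volatility and jumps of the prices depend on the prices, the supplies $\sum_ju_{ij}$ and the demands $\sum_iu_{ij}$. This is \eqref{sys} with
\[
F_0=c,\qquad g(t,x)=x,\qquad\Gamma u=\Big(\big(-\textstyle\sum_ju_{ij}\big)_i,\ \big(\sum_iu_{ij}\big)_j\Big).
\]
Theorems \ref{wp} and \ref{stab} and Corollary \ref{euler} give the following result.

\begin{thm}
Let $\alpha\in(\frac12,1)$, let $c$ be Lipschitz and monotone (for example constant), and let the price coefficients satisfy Assumption \ref{ass}(iii)--(iv). Then a dynamic equilibrium exists, and the joint law of prices, supplies and demands is unique. This law is H\"older stable under perturbation of the costs, capacities and coefficients, and the Euler scheme converges to it at a polynomial rate.
\end{thm}

The shipments themselves need not be unique, since different routings can have equal cost.

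\subsection{A stochastic multi-agent problem}

Suppose that at each time $t$, agent $i$ takes the state as given and chooses $u^i$ in a compact convex set $K^i$ so as to minimize
\[
J^i(u^i,u^{-i})-\langle g^i(t,X_t),u^i\rangle .
\]
Let $J^i$ be continuously differentiable and convex in $u^i$, and let $F_0=(\nabla_{u^i}J^i)_i$ be monotone. This includes two-player zero-sum games with bilinear payoffs, for which $F_0$ is skew and not strongly monotone. By the first-order optimality conditions, the instantaneous Nash equilibria are the solutions of the variational inequality in \eqref{sys} with $K=\prod_iK^i$ and $\Gamma=I$. Section 4 therefore gives the following result.

\begin{thm}
Let $\alpha\in(\frac12,1)$, and let Assumption \ref{ass}(ii)--(iv) hold. Then there is a state process along which the agents play an instantaneous Nash equilibrium at almost every time. The joint law of the state and the strategies is unique, however ties are broken. It is stable under perturbation of the cost gradients, the dynamics and the strategy sets, in the sense of Theorem \ref{stab}.
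\end{thm}

\section{Conclusion}

For system \eqref{sys}, nondegenerate Brownian noise can replace strong monotonicity. The law of the solution is unique, H\"older stable and computable by the Euler scheme, although the equilibrium makes all four coefficients discontinuous. This holds for all $\alpha\in(\frac12,1)$ and can fail for all $\alpha<\frac12$.

We have not settled the endpoint $\alpha=\frac12$. The exponent $\theta$ comes from the Krylov--Safonov theory, and we make no claim that it is optimal. Unbounded constraint sets, and mappings $F(t,x,u)$ that do not separate as in \eqref{sys}, also remain to be treated.

\end{document}
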